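# A LOGARITHMIC BARRIER FOR POSTERIORS OF NORMALIZED BIVARIATE GAMMA PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dirichlet process posterior contracts at rate $n^{-1/2}$, in the Kolmogorov distance, at every distribution on the line. We show that this property is lost whenever two Dirichlet processes are made dependent by normalizing a homogeneous bivariate gamma process, whatever Lévy copula or prior on Lévy copulas is used. With two samples of size $n$, no rate $o(1/\log n)$ can hold at all pairs of discrete distributions. Over distributions on the positive integers with a finite moment of order $\tau\in[0,1)$, the best rate available to such priors is exactly $n^{-\tau/(1+\tau)}/\log n$. For the Dirichlet bi-measures of Ishwaran and Zarepour, with continuous data and proportional sample sizes, we give a necessary and sufficient condition for consistency. Under a curvature condition their posterior has an explicit bias of order $n^{-1/3}$. Finally, every prior in the class is a weak limit of priors outside it that have the same Dirichlet marginals, share infinitely many atoms, and retain the rate $n^{-1/2}$ everywhere.

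**Key words and phrases:** Bernstein–von Mises theorem, completely random vector, Dirichlet bi-measure, Lévy copula, posterior contraction.

## 1. Introduction.

The Dirichlet process comes with a guarantee that requires no assumption on the distribution of the data. To fix notation, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, let $\{X_i\}$ be an independent i.i.d. sequence from a non-atomic distribution $P_0$ on $\mathbb R$, and put $N(x)=\int_x^\infty u^{-1}e^{-u}du$. Normalizing the gamma process $\sum_iN^{-1}(\Gamma_i/\alpha)\delta_{X_i}$ gives the Dirichlet process with parameter $\alpha P_0$ (Ferguson and Klass (1972) and Ferguson (1973)). Given $n$ observations from any distribution, its posterior contracts at rate $n^{-1/2}$ and satisfies the Bernstein–von Mises theorem (Lo (1983)).

For two related samples, Ishwaran and Zarepour (2009) used a scale invariance property of the Poisson process to construct the bivariate gamma process
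$$
(G_1,G_2)=\sum_{i=1}^\infty\Big(N^{-1}(\Gamma_i/W_{i,1}),\,N^{-1}(\Gamma_i/W_{i,2})\Big)\delta_{X_i}.\tag{1.1}
$$
Here the $(W_{i,1},W_{i,2})$ are independent copies of a nonnegative vector $(W_1,W_2)$ with means $\alpha_1,\alpha_2\in(0,\infty)$, and $N^{-1}(\infty)=0$. Up to constants, the $W_{i,j}$ are the reciprocals of their multipliers $V_{i,j}$. They called the normalized pair a Dirichlet bi-measure. Its marginals are Dirichlet processes with parameters $\alpha_jP_0$.

Other gamma vectors have been put to the same use by Leisen, Lijoi and Spanò (2013), Lijoi, Nipoti and Prünster (2014) and Griffin and Leisen (2017). Each amounts to a choice of Lévy copula (Kallsen and Tankov (2006)). Much is known about the partitions, posterior representations and strength of dependence of these priors. See Catalano, Lijoi and Prünster (2021) and Franzolini, Lijoi, Prünster and Rebaudo (2025).

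The closest large sample results concern a single sample. Many species sampling priors are inconsistent at continuous distributions (James (2008), Jang, Lee and Lee (2010) and De Blasi, Lijoi and Prünster (2013)). At discrete distributions, the Pitman–Yor and normalized generalized gamma posteriors have a bias proportional to the fraction of distinct observations (Franssen and van der Vaart (2022) and Zhang and Hu (2023)). These defects vanish for the Dirichlet process. It is natural to hope, then, that a well chosen coupling of two Dirichlet processes is free of them.

### 1.1. The cost of common jumps

We show that no dependent coupling through a Lévy measure retains the guarantee. Section 2 considers all homogeneous bivariate gamma processes with given shape parameters, and all mixtures of them. Unless the coordinates are independent, the best rate that can hold at all pairs of distributions is $1/\log n$. We also find the best rate under a moment condition. The lower bound needs no regularity of the Lévy measure. It holds along a subsequence of sample sizes, at a set of pairs that is large in the sense of Baire category.

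Section 3 turns to (1.1) and continuous data, where the posterior can be described along the whole sequence. It is consistent at all continuous pairs and all sampling proportions if and only if $W_2/W_1$ has no atom in $(0,\infty)$. Under a curvature condition, met by the Clayton Lévy copula, each population gives mass of exact order $n^{-1/3}$ to the other population's sample.

Section 4 shows that dependence and shared atoms are not themselves the obstacle. Once independent increments are given up, both are compatible with Dirichlet marginals and with the Bernstein–von Mises theorem at every pair of distributions.

**Remark 1.** The theorems are proved in the Appendix. They concern samples drawn directly from the random measures, and we make no claim about kernel mixtures.

## 2. A Logarithmic Barrier

Fix $\alpha_1,\alpha_2>0$. Call a measure $\nu$ on $[0,\infty)^2\setminus\{0\}$ a *gamma coupling* if $\nu\{x_j>t\}=\alpha_jN(t)$ for $t>0$ and $j=1,2$. Draw a gamma coupling $\nu$ from a distribution $Q$, possibly degenerate. Given $\nu$, let $\{(J_i,X_i)\}$ be a Poisson process with mean measure $\nu\times P_0$, and set
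$$
G_j=\sum_iJ_{i,j}\delta_{X_i},\qquad P_j=G_j/G_j(\mathbb R).
$$
Scale parameters cancel on normalizing and are omitted. We call the law $\Pi$ of $P=(P_1,P_2)$ a *Lévy–Dirichlet prior*. It is *dependent* if $\nu((0,\infty)^2)>0$ with positive probability. Otherwise $P_1$ and $P_2$ are independent Dirichlet processes.

The data $D$ consist of samples of sizes $n_1,n_2$, modeled as coming from $P_1,P_2$. In truth they are independent samples from a fixed pair $F=(F_1,F_2)$. We use the customary version of the posterior, given in Section 2.2. Write
$$
\|P-F\|=\max_j\sup_I|P_j(I)-F_j(I)|,
$$
where $I$ ranges over intervals. The symbols $O_p$ and $o_p$ refer to the joint law of the data and a posterior draw. The posterior *contracts at rate* $\rho_n$ if $\|P-F\|=O_p(\rho_n)$.

For $\tau\ge0$, let $\mathscr D_\tau$ be the set of pairs of distributions on $\{1,2,\ldots\}$ with finite moments of order $\tau$. It is complete under the metric $\sum_{j,k}k^\tau|F_j\{k\}-F_j'\{k\}|$. Note that $\mathscr D_0$ contains all pairs on the positive integers.

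**Theorem 1.** *Let $\Pi$ be a dependent Lévy–Dirichlet prior, let $n_1=n_2=n$, and let $0\le\tau<1$. Suppose that*
$$
\rho_n=o\Big(\frac{n^{-\tau/(1+\tau)}}{\log n}\Big).
$$
*Then for every $F$ in a dense $G_\delta$ subset of $\mathscr D_\tau$ there is a subsequence of sample sizes along which*
$$
\mathbb P_F\Big\{\Pi\big(\|P-F\|\le\rho_n\mid D\big)\le e^{-\sqrt n}\Big\}\to1 .
$$

A single prior attains this bound for all $\tau$. Put
$$
w(x)=\frac{(1-x)I\{x<1\}}{(1+\log^+(1/x))^{2}},\qquad \sigma(dx)=w(x)x^{-1}e^{-x}dx,\qquad x>0.
$$
The total mass $\sigma_0$ of $\sigma$ is at most one. Let $c_0=\min(\alpha_1,\alpha_2)/2$. Let $\nu_0$ equal $c_0\,\sigma\times\sigma$ on $(0,\infty)^2$ and have density $(\alpha_j-c_0\sigma_0w(x))x^{-1}e^{-x}$ on the $j$th axis. Then $\nu_0$ is a gamma coupling, and its prior is dependent.

**Theorem 2.** *Let $\nu=\nu_0$ and $n_1=n_2=n$, and let $K$ be the number of distinct observations. For every pair $F$ of distributions on $\mathbb R$,*
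$$
\|P-F\|=O_p\Big(\frac{K}{n\log n}+\frac1{\sqrt n}\Big).
$$
*In particular, the posterior contracts at rate $1/\log n$ at every $F$. On $\mathscr D_\tau$ it contracts at rate $n^{-\tau/(1+\tau)}/\log n$ if $\tau<1$, and at rate $n^{-1/2}$ if $\tau\ge1$.*

Theorem 1 and the one-sample theory give a characterization of independence.

**Corollary 1.** *Let $0\le\tau<1$ and $n_1=n_2=n$. A Lévy–Dirichlet posterior contracts at rate $n^{-1/2}$ at every $F\in\mathscr D_\tau$ if and only if $P_1$ and $P_2$ are independent under the prior.*

### 2.1. Remarks

1. Along the subsequence in Theorem 1, a credible ball of fixed level and radius at most $\rho_n/2$ has coverage tending to zero. Either sample, analyzed alone under the same prior, gives a valid band of width $O(n^{-1/2})$.

2. Because $Q$ is arbitrary, learning the Lévy copula through a hyperprior does not remove the barrier.

3. The proof compares different sample sizes. An accurate posterior must keep $P_2$ away from values that occur only in the first population. This forces the local intensity of common jumps to be small, so each tie between the samples costs at least $c\log\log n$ in log marginal likelihood. But an accurate posterior also predicts well, and this limits how fast the cost can grow with $n$. The two requirements conflict below the rate in Theorem 1. The use of category arguments for posteriors goes back to Freedman (1965).

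### 2.2. Posterior characterization

Let $z_1,\ldots,z_K$ be the distinct observations, and let $m_k=(m_{k1},m_{k2})$ record how often $z_k$ occurs in each sample. Take gamma variables $\gamma_j$ with shape $n_j$, independent of each other and of all else. Put
$$
u_j=\gamma_j/G_j(\mathbb R),\qquad s_j=\log u_j,\qquad\theta=(\nu,s).
$$
With $y=(u_1x_1,u_2x_2)$, $|y|=y_1+y_2$ and multi-index notation, define
$$
\psi(\theta)=\int(1-e^{-|y|})\,\nu(dx),\qquad q_m(\theta)=\int\frac{y^me^{-|y|}}{m!}\,\nu(dx),\quad m\ne0 .
$$
The following description is standard. It is due to James, Lijoi and Prünster (2009) for one sample. For two, see Lijoi, Nipoti and Prünster (2014) and Ascolani, Franzolini, Lijoi and Prünster (2024). It follows from the Mecke formula and the identity $t^{-n}=\int u^{n-1}e^{-ut}du/\Gamma(n)$.

**Proposition 1.** *The observed pattern of ties has prior probability*
$$
\frac{\prod_km_k!}{\Gamma(n_1)\Gamma(n_2)}\int e^{-\psi}\prod_kq_{m_k}\,Q(d\nu)\,ds,\tag{2.1}
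$$
*and the posterior of $\theta$ is proportional to the measure being integrated. Given $\theta$ and $D$,*
$$
(u_1G_1,u_2G_2)=\sum_kY_k\delta_{z_k}+G^\circ,
$$
*where all terms are independent. The vector $Y_k$ is distributed as $y$ under the probability measure proportional to $y^{m_k}e^{-|y|}\nu(dx)$. The measure $G^\circ$ is the sum of $y\delta_z$ over a Poisson process with mean measure $e^{-|y|}\nu(dx)P_0(dz)$.*

Given $D$ alone, $u_jG_j(\mathbb R)=\gamma_j$ keeps its gamma distribution. The next lemma holds uniformly over gamma couplings.

**Lemma 1.** *Let $\alpha=\max(\alpha_1,\alpha_2)$ and $L_m=\log(\alpha/q_m)$.*

(i) *For $m\neq0$ we have $0\le L_m\le2|m|L_{11}+|m|^2$.*

(ii) *If $n_1,n_2\ge1$, the integral in (2.1) is at most $K!$.*

**Proof.** If $m_1\ge1$, then $q_m\le\int y_1^{m_1}e^{-y_1}\nu(dx)/m_1!\le\alpha_1/m_1$. The case $m_2\ge1$ is symmetric, so $L_m\ge0$.

Let $t=1/(2|m|)$, and define $v\in[1/2,2]^2$ by $(1,1)=tm+(1-t)v$. Then
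$$
\int y^ve^{-|y|}\nu(dx)\le\alpha\,\Gamma(v_1)(v_2/e)^{v_2}\le 4\sqrt\pi e^{-2}\alpha<\alpha .
$$
Hölder's inequality gives $q_{11}\le(m!\,q_m)^t\alpha^{1-t}$. Since $\log m!\le|m|^2$, this proves (i).

For (ii), multiply (2.1) by $n_1!n_2!/\prod_km_k!$. The result is the expected number of ways to number the blocks of the sample partition so that their counts are $m_1,\ldots,m_K$. This is at most $K!$. $\square$

Part (i) also shows that a dependent prior gives positive probability to every pattern of ties.

## 3. Dirichlet Bi-measures

In this section the prior is the normalization of (1.1), and $F_1,F_2$ are non-atomic. The sample sizes are $n_j=\lceil\lambda_jn\rceil$, where $\lambda_j>0$ and $\lambda_1+\lambda_2=1$. The behavior of the posterior is governed by the convex function
$$
\ell(x)=\mathrm E\max(xW_1,W_2),\qquad x>0,
$$
and its left derivative $A(x)=\mathrm E[W_1I\{W_2<xW_1\}]$. The jumps of $A$ occur at the atoms of $W_2/W_1$ in $(0,\infty)$.

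Let $b$ minimize $x^{-\lambda_1}\ell(x)$. A minimizer exists because $\ell(x)\ge\max(\alpha_1x,\alpha_2)$. It is unique because $\log\ell(e^z)$ is convex in $z$, and $\ell$ cannot equal a multiple of the strictly concave function $x^{\lambda_1}$ on an interval. It is characterized by
$$
A(b)\le\lambda_1\ell(b)/b\le A(b+).\tag{3.1}
$$
Define the pair of signed measures
$$
\Delta=\frac1{\ell(b)}\Big(\frac{F_2-F_1}{\lambda_1},\ \frac{b(F_1-F_2)}{\lambda_2}\Big).
$$

### 3.1. Consistency

Let $E_1,E_2$ be independent $\exp(1)$ variables. If both inequalities in (3.1) are strict, let $\mathscr E=\{b\log E_2-\log E_1>t\}$, with $t$ chosen so that
$$
A(b)+\{A(b+)-A(b)\}\,\mathbb P(\mathscr E)=\lambda_1\ell(b)/b .
$$
Then put $q^*=\{A(b+)-A(b)\}\,\mathrm{Cov}(E_2,I_{\mathscr E})$. This is positive because $\mathbb P(\mathscr E\mid E_2)$ is strictly increasing in $E_2$. If either inequality in (3.1) is an equality, put $q^*=0$.

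**Theorem 3.** *For a Dirichlet bi-measure, non-atomic $F_1,F_2$ and $n_j=\lceil\lambda_jn\rceil$,*
$$
\|P-F-q^*\Delta\|=o_p(1).
$$
*Hence the posterior is consistent for all such $F$ and all $\lambda_1\in(0,1)$ if and only if $W_2/W_1$ has no atom in $(0,\infty)$. An atom at $x$ makes it inconsistent whenever $F_1\ne F_2$ and $xA(x)/\ell(x)<\lambda_1<xA(x+)/\ell(x)$.*

### 3.2. A cube root law

A smooth choice of $(W_1,W_2)$ gives consistency, but positive curvature of $\ell$ rules out the usual rate.

**Theorem 4.** *In the setting of Theorem 3, suppose that $A$ has a derivative $\kappa\in(0,\infty)$ at $b$. Then*
$$
\Big\|\,n^{1/3}(P-F)-b\Big(\frac{6\kappa^2\ell(b)^2}{\pi^2(1+b^2)}\Big)^{1/3}\Delta\,\Big\|=o_p(1).
$$

Thus, if $I$ is an interval with $F_1(I)\ne F_2(I)$, equal-tailed credible intervals for $P_j(I)$ of any fixed level have coverage tending to zero.

### 3.3. Two examples

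Take $\alpha_1=\alpha_2=\alpha$ and $\lambda_1=1/2$. In both examples $b=1$ by symmetry.

The additive model of Lijoi, Nipoti and Prünster (2014) adds a common gamma process with shape measure $c\alpha P_0$ to two independent ones with shape measure $(1-c)\alpha P_0$. For fixed $c\in(0,1]$ it has the form (1.1), with $\ell(x)=\alpha\{c\max(x,1)+(1-c)(x+1)\}$. Here $q^*=c\alpha/4$, and the posterior of $P_1$ concentrates at
$$
F_1+\frac{c}{2(2-c)}(F_2-F_1).
$$

Independent exponential $W_1,W_2$ give the Clayton Lévy copula $t_1t_2/(t_1+t_2)$. Now $\ell(x)=\alpha\{x+1-x/(1+x)\}$ and $\kappa=\alpha/4$, so that
$$
P_1=F_1+\Big(\frac{\alpha}{\pi^2n}\Big)^{1/3}(F_2-F_1)+o_p(n^{-1/3}).
$$

## 4. Priors That Avoid the Barrier

Walker and Muliere (2003) couple two Dirichlet processes through a latent sample of fixed size, which bounds the number of common atoms. We combine their device with a way of sharing infinitely many atoms.

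Fix numbers $\beta_t>0$ with $|\beta|=\sum_{t\ge1}\beta_t<\infty$. Take the jump sizes of two independent gamma processes with shape measures $\alpha_jP_0$. At step $t=1,2,\ldots$, select one previously unselected jump from each process, independently, with probability proportional to its size raised to the power $\beta_t$. This is possible because all positive powers of the jumps are summable. Give the two selected jumps a common location drawn from $P_0$. Give jumps that are never selected independent locations from $P_0$. Call the resulting gamma processes $G_1^0$ and $G_2^0$.

Now let $\Pi$ be any Lévy–Dirichlet prior and let $r\ge0$ be an integer. Independently of the above, draw $P'$ from $\Pi$, samples $Z_{j,1},\ldots,Z_{j,r}$ from $P_j'$, and i.i.d. $\exp(1)$ variables $E_{j,i}$. Let $\Pi_r$ be the joint law of the normalizations of
$$
G_j^0+\sum_{i=1}^rE_{j,i}\delta_{Z_{j,i}},\qquad j=1,2.\tag{4.1}
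$$
As before, we use the version of the posterior in which the weights depend on the data only through their ties.

**Theorem 5.**

(i) *Under $\Pi_r$, $P_j$ is a Dirichlet process with parameter $\alpha_jP_0$. The two processes have infinitely many common atoms, and every pattern of ties has positive probability.*

(ii) *$\Pi_r$ converges weakly to $\Pi$ as $r\to\infty$.*

(iii) *There is a constant $C=C(\alpha_1,\alpha_2,r,|\beta|)$ with the following property. For every data set, a posterior draw $P$ can be coupled with independent Bayesian bootstraps $B_1,B_2$ of the two samples so that $\mathrm E\|P_j-B_j\|_{TV}\le C/n_j$.*

For fixed $r$, part (iii) transfers the rate $n_j^{-1/2}$ and the Bernstein–von Mises theorem from the Bayesian bootstrap (Lo (1987)) to $\Pi_r$, at every pair $F$.

## Appendix

Constants $c,C>0$ do not depend on $n$ or on the data, and may change from line to line.

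### A.1. Proof of Theorem 1

Put
$$
H=H_n=\lfloor n^{1/(1+\tau)}\rfloor,\qquad \epsilon=\epsilon_n=\max\{2n\rho_n/H,\ (\log n)^{-2}\},\qquad\omega=\epsilon H/n .
$$
Then $\epsilon\log n\to0$ and $\rho_n\le\omega/2$. Since $\tau<1$, we also have $H\epsilon^2\ge\sqrt n$ for large $n$.

*Test distributions.* Fix $\eta\in(0,1/4)$, an integer $k_0$, and a pair $p$ of distributions with support $\{1,\ldots,k_0\}$ and masses $p_{kj}>0$. Let $I_1$ consist of the next $H$ integers, and $I_2$ of the $H$ integers after those. Let $F_1^n$ give mass $\eta/n$ to each point of $I_1\cup I_2$, and let $F_2^n$ give mass $\eta/n$ to each point of $I_1$. Complete the definition by
$$
F_j^n\{k\}=p_{kj}^n=p_{kj}\{1-(3-j)\eta H/n\},\qquad k\le k_0 .
$$
Since $H^{1+\tau}\le n$, the pair $F^n$ is within $18\eta$ of $p$ in $\mathscr D_\tau$ for large $n$.

Consider two samples of size $n$ lying in the supports of $F_1^n$ and $F_2^n$. Let $h_k$ be the count vector of $k\le k_0$. For $m\ne0$, let $M_m$ be the number of points of $I_1\cup I_2$ with count vector $m$. With $\pi_i=e^{-\eta}\eta^i/i!$, put $\phi_m=\pi_{m_1}(\pi_{m_2}+I\{m_2=0\})$. Call the data *typical* if
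$$
\max_{k,j}|h_{kj}-np^n_{kj}|\le\frac H{(\log n)^3},\qquad\sum_{m\neq0}|m|^2|M_m-H\phi_m|\le H^{2/3},\tag{A.1}
$$
and at least $\eta H/2$ points of $I_2$ have count vector $(1,0)$.

Data from $F^n$ are typical with probability tending to one. The first condition follows from Chebyshev's inequality. For the second, the Poisson approximation to the binomial gives $|\mathrm EM_m-H\phi_m|\le C$. Resampling one observation changes $M_m$ by at most two, and does so with probability $O(H/n)$. Hence $\mathrm{Var}\,M_m\le CH$ by the Efron–Stein inequality. The terms with $|m|\le\log n$ therefore have total expectation $O(\sqrt H\log^4n)$. The remaining terms have total expectation $o(1)$, because $\mathrm EM_m+H\phi_m\le4H\eta^{|m|}/m!$. The third condition follows from the same mean and variance bounds, applied to $I_2$.

Call the data *good* if $\Pi(\|P-F^n\|\le\omega\mid D)\ge e^{-H\epsilon^2}$.

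**Lemma 2.** *For infinitely many $n$, no typical data set is good.*

**Proof.** Define
$$
\mu_h(d\theta)=\frac{e^{-\psi}}{k_0!}\prod_{k\le k_0}q_{h_k}\,Q(d\nu)\,ds,\qquad R_M=\exp\Big(-\sum_mM_mL_m\Big),\qquad Z(h,M)=\int R_M\,d\mu_h .
$$
For typical data and large $n$, Lemma 1 shows that $\mu_h$ has mass at most one and that $0<Z(h,M)\le1$. The posterior of $\theta$ is $R_M\mu_h/Z(h,M)$. Put
$$
\Lambda(D)=-H^{-1}\log Z(h,M)\in[0,\infty).
$$

*Step 1. If $D$ is typical and good, and $n$ is large, then*
$$
\Lambda(D)\ge c\log(1/\epsilon).\tag{A.2}
$$
Let $\delta=\epsilon^{1/4}$, and condition on a value of $\theta$ with $q_{11}\ge\alpha\delta$. At a point with count $(1,0)$ we have $\mathrm EY_{k2}=q_{11}/q_{10}$ and $\mathrm EY_{k2}^2=2q_{12}/q_{10}$. Since $q_{10},q_{12}\le\alpha$,
$$
\mathrm Ee^{-\delta Y_{k2}/2}\le1-\frac{\delta q_{11}/2-\delta^2q_{12}/4}{q_{10}}\le e^{-\delta^2/4}.
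$$
Let $Y$ be the sum of the $Y_{k2}$ over such points in $I_2$. By conditional independence,
$$
\Pi(Y\le2H\epsilon\mid\theta,D)\le\exp(\delta H\epsilon-\eta H\delta^2/8)\le e^{-cH\sqrt\epsilon}.
$$
The interval spanned by $I_2$ has $F_2^n$-measure zero. So if $\|P-F^n\|\le\omega$ and $\gamma_2\le2n$, then $Y\le\gamma_2\omega\le2H\epsilon$. Also $\Pi(\gamma_2>2n\mid D)\le(2/e)^n$. Both error probabilities are $o(e^{-H\epsilon^2})$, and $D$ is good. Therefore
$$
\tfrac12e^{-H\epsilon^2}\le\Pi(q_{11}<\alpha\delta\mid D)\le\delta^{M_{11}}/Z(h,M).
$$
Since $M_{11}\ge H\phi_{11}/2$, this proves (A.2).

*Step 2. Let $n$ be large and $n'=\lceil n(1+\epsilon_n)\rceil$. If $D$ is typical and good at size $n$, and $D'$ is typical at size $n'$, then*
$$
\Lambda(D')\le\Lambda(D)+C\epsilon^2+CH^{-1/3}(1+\Lambda(D)).\tag{A.3}
$$
Use primes for quantities at size $n'$, and write $\Lambda=\Lambda(D)$. We first replace $h$ by $h'$, and then $M$ by $M'$.

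By (A.1),
$$
d_{kj}:=h'_{kj}-h_{kj}=p_{kj}\{n'-n-(3-j)\eta(H'-H)\}+o(H\epsilon),
$$
and $0\le H'-H\le(1+o(1))H\epsilon$. Hence $cn\epsilon\le d_{kj}\le Cn\epsilon$. Moreover,
$$
d_{kj}=np_{kj}^n(\epsilon+O(\omega)),\qquad d_j:=\sum_kd_{kj}=n(\epsilon+O(\omega)).
$$
Appending $d_{kj}$ copies of $k$ to sample $j$ multiplies the probability of the pattern of ties by $\mathrm E[\prod_{k,j}P_j\{k\}^{d_{kj}}\mid D]$. By (2.1) and goodness,
$$
\frac{Z(h',M)}{Z(h,M)}\ge e^{-H\epsilon^2}\prod_j\frac{\Gamma(n+d_j)}{\Gamma(n)}\prod_{k,j}\frac{h_{kj}!}{h'_{kj}!}\,(p_{kj}^n-\omega)^{d_{kj}}.\tag{A.4}
$$
Suppose that $x$ is of order $n$, and that integers $i,d$ satisfy $i=x(1+O(\omega))$ and $cn\epsilon\le d=x(\epsilon+O(\omega))$. Then $(i+l)/x=1+\epsilon l/d+O(\omega)$ for $1\le l\le d$, so that
$$
\log\frac{(i+d)!}{i!}=d\Big\{\log x+\int_0^1\log(1+\epsilon t)\,dt+O(\omega)\Big\}.
$$
Apply this in (A.4), with $x=n$ and with $x=np_{kj}^n$. The main terms cancel, and the error is $O(n\epsilon\omega)=O(H\epsilon^2)$. Thus
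$$
Z_1:=Z(h',M)\ge\exp\{-H(\Lambda+C\epsilon^2)\}.\tag{A.5}
$$

Next let $\mathscr S=\{\theta:R_M\ge Z_1/2\}$. Since $\mu_{h'}$ has mass at most one, $\int_{\mathscr S}R_M\,d\mu_{h'}\ge Z_1/2$. On $\mathscr S$ we have $M_{11}L_{11}\le\log(2/Z_1)$. By (A.5) and Lemma 1(i), it follows that $L_m\le C|m|^2(1+\Lambda)$ on $\mathscr S$, for all $m$.

With $t=H'/H\in[1,2]$, (A.1) gives $\sum_m|m|^2|M_m'-tM_m|\le4H^{2/3}$. Therefore, by Jensen's inequality,
$$
Z(h',M')\ge e^{-CH^{2/3}(1+\Lambda)}\int_{\mathscr S}R_M^{\,t}\,d\mu_{h'}\ge e^{-CH^{2/3}(1+\Lambda)}(Z_1/2)^t .
$$
Taking logarithms, dividing by $H'=tH$ and using (A.5) gives (A.3).

*Step 3.* Suppose that a typical good data set $D_n$ exists for every large $n$. Take $n(0)$ large and put $n(i+1)=\lceil n(i)(1+\epsilon_{n(i)})\rceil$. Then
$$
\log\frac{n(i+1)}{n(i)}\ge\frac{\epsilon_{n(i)}}2\ge\frac1{2\log^2n(i)} .
$$
So $[e^l,e^{l+1}]$ contains $O(l^2)$ terms of the sequence, and $\sum_iH_{n(i)}^{-1/3}<\infty$. Iterating (A.3) gives
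$$
\Lambda(D_{n(l)})\le C(1+\Lambda(D_{n(0)}))+C\sum_{i<l}\epsilon_{n(i)}\log\frac{n(i+1)}{n(i)}=o(\log\log n(l)),
$$
because $\epsilon_n=o(1/\log n)$. But (A.2) gives $\Lambda(D_{n(l)})\ge c\log\log n(l)$, a contradiction. $\square$

To finish, let $U_l$ be the set of $F\in\mathscr D_\tau$ for which the probability in Theorem 1 exceeds $1-1/l$ for some $n\ge l$. Take a large $n$ from Lemma 2. If $F$ is close enough to $F^n$ in $\mathscr D_\tau$, then $\|F-F^n\|\le\omega/2$, and data of size $n$ from $F$ are typical with probability above $1-1/l$. For typical data,
$$
\Pi(\|P-F\|\le\rho_n\mid D)\le\Pi(\|P-F^n\|\le\omega\mid D)<e^{-H\epsilon^2}\le e^{-\sqrt n}.
$$
Thus $F^n$ is an interior point of $U_l$. The pairs $p$ are dense in $\mathscr D_\tau$ and $\eta$ is arbitrarily small, so the interior of $U_l$ is dense. By Baire's theorem, the intersection of these interiors is the required set. $\square$

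### A.2. Proof of Theorem 2

Put $\zeta(u)=\int(1-e^{-ux})\sigma(dx)$ and $b_l(u)=\mathrm E\,w(\Gamma_l/(1+u))$. Both lie in $[0,1]$. Splitting according to whether $\Gamma_l\le\sqrt u$ gives
$$
b_l(u)\le4/\log^2u+l/\sqrt u,\qquad u>1.\tag{A.6}
$$
By direct integration in Proposition 1, the posterior density of $s$ is proportional to
$$
e^{c_0\zeta(u_1)\zeta(u_2)}\prod_j(1+1/u_j)^{-n}(1+u_j)^{-\alpha_j}\prod_kv_k .\tag{A.7}
$$
Here $v_k=b_{m_{k1}}(u_1)b_{m_{k2}}(u_2)$ if $z_k$ occurs in both samples. If it occurs only in sample $j$, then $v_k=1-(c_0/\alpha_j)b_{m_{kj}}(u_j)\zeta(u_{3-j})\in[1/2,1]$.

We first show that the event $\mathscr B=\{\min(u_1,u_2)<n^{3/5}\}$ has probability tending to zero.

Suppose that $F_1,F_2$ have no common atom, so that almost surely no value is shared. The integral of (A.7) over $\mathscr B$ is at most $C\exp(-n^{2/5}/4)$. By (A.6), its integral over $s\in[n^{1/3},n^{1/3}+1]^2$ is at least $\exp(-Cn^{1/3})$.

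Suppose instead that there is a common atom. With probability tending to one, both its counts exceed $cn$. Since $b_l(u)\le(1+u)^l/l!$, the integral over $\mathscr B$ is then at most $C\exp(-cn\log n)$. For $u\in[4n,5n]$ and $1\le l\le n$ we have $b_l(u)\ge c/\log^2n$, because $\mathbb P\{1/4\le\Gamma_l\le2n\}\ge1/4$. So the whole integral is at least $\exp(-Cn\log\log n)$. The claim follows in both cases.

Now condition on $D$ and on $u\notin\mathscr B$. Let $\Xi=(1+u_1)G_1$ and $\xi_k=\Xi\{z_k\}$. If $l=m_{k1}\ge1$, the density of $\xi_k$ is proportional to
$$
\xi^{l-1}e^{-\xi}g(\xi/(1+u_1)),
$$
where $g=w$ if $z_k$ is shared and $g=\alpha_1-c_0\zeta(u_2)w$ otherwise.

Let $\tilde g(x)=(1+\log^+(1/x))^{-2}$ and $\chi(x)=x\tilde g'(x)/\tilde g(x)=2I\{x<1\}/(1+\log^+(1/x))$. In both cases $g/\tilde g$ is nonincreasing. For the second case, note that $xg'/g\le(-xw')^+\le\chi$. Define $\xi_k''$ and $\xi_k'$ by replacing $g$ with $\tilde g$ and with $1$, respectively. Both $\xi_k$ and $\xi_k'$ are smaller than $\xi_k''$ in the likelihood ratio order. Couple the three through their quantiles, independently over $k$. Integration by parts gives
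$$
\mathrm E(\xi_k-\xi_k')^+\le\mathrm E\xi_k''-l=\mathrm E\chi\big(\xi_k''/(1+u_1)\big)\le2 .
$$
If $l\le\sqrt n$, splitting at $\xi_k''=n^{11/20}$ and using $\mathrm E\xi_k''\le l+2$ improves the bound to $C/\log n$. At most $\sqrt n$ values have $l>\sqrt n$.

If $m_{k1}=0$, put $\xi_k'=0$. Then $\mathrm E\xi_k\le b_1(u_1)\le C/\log n$. The mass of $\Xi$ away from the data has mean at most $\alpha_1$.

Thus, with $\Xi'=\sum_k\xi_k'\delta_{z_k}$, the positive part of $\Xi-\Xi'$ has mass $O_p(K/\log n+\sqrt n)$. So does the negative part, because $\Xi(\mathbb R)\ge\gamma_1$, and both $\gamma_1$ and $\Xi'(\mathbb R)$ are $n+O_p(\sqrt n)$. By Kolmogorov's maximal inequality, $\Xi'/n$ is within $O_p(n^{-1/2})$ of the empirical distribution of the first sample, and hence of $F_1$. This proves the bound for $P_1$, and $P_2$ is treated symmetrically.

Finally, $K\le2n$ always. For $F\in\mathscr D_\tau$ and $x=n^{1/(1+\tau)}$, we have $\mathrm EK\le x+n\sum_jF_j(x,\infty)=O(x)$. $\square$

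### A.3. Proof of Theorem 3

Almost surely all observations are distinct. Write $a_1=q_{10}$, $a_2=q_{01}$ and $q=q_{11}$. The posterior density of $s$ is proportional to $e^{-\psi}a_1^{n_1}a_2^{n_2}$.

*A representation.* Put $S_j=N(E_j/u_j)$ and $T=S_1/S_2$, with $(E_1,E_2)$ independent of $(W_1,W_2)$. We have $\mathbb P\{W_jS_j\le t\mid W_j\}=\exp\{-u_jN^{-1}(t/W_j)\}$. Integrating over the Poisson time $t$ in (1.1) gives
$$
\psi=\mathrm E\max(W_1S_1,W_2S_2)=\mathrm E[S_2\,\ell(T)].
$$
Let $\bar A(x)=\ell(x)-xA(x)\in[0,\alpha_2]$. Now $a_j=\partial\psi/\partial s_j$, $\partial S_j/\partial s_j=e^{-E_j/u_j}$, and $T$ has a continuous distribution. Therefore
$$
a_1=\mathrm E[e^{-E_1/u_1}A(T)],\quad a_2=\mathrm E[e^{-E_2/u_2}\bar A(T)],\quad q=\mathrm E[(E_2-1)e^{-E_1/u_1}A(T)].\tag{A.8}
$$
The last formula follows from $q=-\partial a_1/\partial s_2$ on differentiating the density of $E_2/u_2$.

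As $s_j\to\infty$, we have $S_j-s_j\to g_j:=-\log E_j+\mathrm E\log E_j$, a centered Gumbel variable with variance $\pi^2/6$. Also $|S_j-s_j|\le1+|\log E_j|$ for $s_j\ge0$.

Put $\ell_*=\ell(b)$, $a_1^*=\lambda_1\ell_*/b$ and $a_2^*=\lambda_2\ell_*$, and define
$$
B(x)=\ell_*-bA(x)-\bar A(x)=\int_b^x\{A(x)-A(t)\}\,dt\in[0,\ell_*].
$$
By (A.8),
$$
\Omega:=\ell_*-ba_1-a_2=\mathrm EB(T)+b\,\mathrm E[(1-e^{-E_1/u_1})A(T)]+\mathrm E[(1-e^{-E_2/u_2})\bar A(T)].\tag{A.9}
$$
With $\varphi(x)=x-1-\log x$, it follows that
$$
f(s):=-\sum_j\lambda_j\log(a_j/a_j^*)=\Omega/\ell_*+\sum_j\lambda_j\varphi(a_j/a_j^*)\ge0.\tag{A.10}
$$

*Minimizing sequences.* Suppose that $s_1,s_2\to\infty$ and $s_1/s_2\to x\in[0,\infty]$. If $0<x<\infty$, suppose also that $s_1-xs_2\to v\in[-\infty,\infty]$. Then, almost surely,
$$
A(T)\to A_\infty=A(x)+\{A(x+)-A(x)\}\,I\{v+g_1-xg_2>0\}.\tag{A.11}
$$
If $x=0$ or $x=\infty$, the limit $A_\infty$ is the corresponding limit of $A$. By (3.1), taking $x=b$ and a suitable $v$ gives $a_j\to a_j^*$. Hence $\inf f=0$.

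Conversely, suppose that $f(s)\to0$. Then $a_j\to a_j^*>0$ and $\Omega\to0$. Since $A$ and $\bar A$ are bounded, the last two terms of (A.9) force $s_1,s_2\to\infty$. Pass to a subsequence as in (A.11). Then $\mathrm EA_\infty=a_1^*$ and $q\to\mathrm{Cov}(E_2,A_\infty)$.

If $A_\infty$ is constant, then $a_1^*$ is a one-sided limit of $A$. The inequalities in (3.1) cannot then both be strict, and $q\to0=q^*$. If $A_\infty$ is not constant, then $A(x)<a_1^*<A(x+)$. This forces $x=b$, and $\mathrm EA_\infty=a_1^*$ determines $v$, so that again $q\to q^*$. Thus $f\to0$ implies $q\to q^*$.

*Posterior concentration.* Let $J_n=\psi+nf$. The posterior density is proportional to $e^{-J_n}\prod_j(a_j/a_j^*)^{n_j-\lambda_jn}$. The product is bounded above, and is bounded away from zero where $f\le1$.

We have $a_j\le\alpha_ju_j/(1+u_j)$ and $\psi\ge\alpha_j\log(1+u_j)$. For fixed $\eta\in(0,1)$ and large $n$, it follows that $e^{-\eta J_n}\le Ca_1a_2e^{-\eta\psi}$, and that this bound is integrable. Therefore
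$$
\int_{J_n\ge t}e^{-J_n}ds\le C_\eta e^{-(1-\eta)t}.\tag{A.12}
$$
Integrating over a ball on which $f<\eta$ bounds the normalizing constant below by $c_\eta e^{-\eta n}$. Since $\eta$ is arbitrary, $f=o_p(1)$. Hence $a_j=a_j^*+o_p(1)$ and $q=q^*+o_p(1)$.

Given $s$, the variables $Y_{k1}$ are independent, are identically distributed within each sample, and have second moments at most $6\alpha/\min(a_1,a_2)$. Their mean on the second sample is $q/a_2$. Also $\mathrm EG_1^\circ(\mathbb R)\le\alpha_1$. Let $\hat F_j$ be the empirical distributions. Kolmogorov's maximal inequality and $u_1G_1(\mathbb R)=n_1+O_p(\sqrt n)$ give
$$
P_1=\hat F_1+\frac{n_2q}{n_1a_2}(\hat F_2-\hat F_1)+O_p(n^{-1/2}),
$$
uniformly over intervals. The symmetric formula holds for $P_2$. Together they give
$$
\|P-F-q\Delta\|=q\cdot o_p(1)+O_p(n^{-1/2}).\tag{A.13}
$$
This proves the limit in Theorem 3. The other assertions follow from (3.1). $\square$

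### A.4. Proof of Theorem 4

Write $R=s_2$, $v=s_1-bs_2$ and $\xi=g_1-bg_2$. Then $\xi$ has mean zero and variance $\varsigma^2=\pi^2(1+b^2)/6$, and $\mathrm{Cov}(E_2,\xi)=b$. By assumption, $A(b)=a_1^*$ and $B(x)\sim\kappa(x-b)^2/2$ as $x\to b$. Both $|A(x)-a_1^*|$ and $\sqrt{B(x)}$ are at most $C\min(|x-b|,1)$.

Let $R\to\infty$ and $v\to0$. Then $R(T-b)\to\xi$ almost surely. Considering the cases $S_2\ge R/2$ and $S_2<R/2$ separately shows that
$$
R\min(|T-b|,1)\le C(1+|\log E_1|+|\log E_2|).
$$
Dominated convergence in (A.8) and (A.9) gives $R(a_j-a_j^*)\to0$ and $R^2\Omega\to\kappa\varsigma^2/2$. In the formula for $q$, we may replace $A(T)$ by $A(T)-a_1^*$. Using (A.10), we obtain
$$
R^2f\to\frac{\kappa\varsigma^2}{2\ell_*},\qquad\frac\psi R\to\ell_*,\qquad Rq\to\kappa b.\tag{A.14}
$$

The function $t\ell_*+\kappa\varsigma^2/(2\ell_*t^2)$ has its unique minimum $I_*$ at $t_*=(\kappa\varsigma^2/\ell_*^2)^{1/3}$. Integrating over $|R-t_*n^{1/3}|\le1$, $|v|\le1/n$ bounds the normalizing constant below by $\exp\{-(I_*+o(1))n^{1/3}\}$. By (A.12),
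$$
n^{-1/3}J_n\le I_*+o_p(1).
$$

Consider any sequence of points $s$ with $\limsup n^{-1/3}J_n\le I_*$. Then $f\to0$, so $s_1,s_2\to\infty$. Since $A$ is strictly increasing at $b$, (A.11) forces $s_1/s_2\to b$, and so $\psi/R\to\ell_*$. Pass to a subsequence on which $n^{-1/3}R\to t\in[0,\infty]$ and $v\to v_0\in[-\infty,\infty]$. Now $T\to b$ and $R(T-b)\to v_0+\xi$ almost surely. Fatou's lemma in (A.9) gives
$$
\liminf n^{-1/3}J_n\ge t\ell_*+\frac{\kappa(v_0^2+\varsigma^2)}{2\ell_*t^2},
$$
where the right-hand side is infinite if $t\in\{0,\infty\}$. Hence $t=t_*$ and $v_0=0$.

It follows that $n^{-1/3}R=t_*+o_p(1)$ and $v=o_p(1)$. By (A.14), $n^{1/3}q=\kappa b/t_*+o_p(1)$. Substituting in (A.13) completes the proof. $\square$

### A.5. Proof of Theorem 5

Given the $Z_{j,i}$, the normalization of (4.1) is a Dirichlet process with parameter $\alpha_jP_0+\sum_i\delta_{Z_{j,i}}$. This is the conditional law of $P_j'$ given $Z_{j,1},\ldots,Z_{j,r}$, so $P_j$ has the law of $P_j'$. Each selection step creates a common atom.

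To produce a prescribed pattern of ties, let all observations fall on jumps of the $G_j^0$, with the required partition in each sample. Let the first steps select the required pairs. Let the next steps pair the remaining observed jumps of $G_1^0$ with unobserved jumps of $G_2^0$. This event has positive probability, which proves (i). Part (ii) holds because, by the law of large numbers, $P_j\to P_j'$ weakly almost surely as $r\to\infty$.

For (iii), condition on the following information:

- the ties among the $Z_{j,i}$;
- which observations come from each of the $r$ extra terms in (4.1), and the partition of the others among jumps;
- the step, possibly infinite, at which each observed jump is selected.

This information takes countably many values and determines the ties in the data. Given it, the weights of the two populations are independent.

Fix $j$. Index by $k$ the observed jumps, the $r$ extra terms, and one group containing all unobserved jumps. Let $m_k$ be the number of observations in group $k$. Put $c_k=m_k$, $m_k+1$ or $\alpha_j$ in the three cases, respectively. Before we condition on the selection steps, Dirichlet conjugacy represents the group weights as normalized independent gamma variables $\xi_k$ with shapes $c_k$. These are independent of the relative sizes of the unobserved jumps.

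Let $e_k$ be the sum of $\beta_t$ over the steps that select from group $k$, so that $\sum_ke_k=|\beta|$. Fix the relative sizes of the unobserved jumps. The probability of selecting a given jump of group $k$ at step $t$ is $\xi_k^{\beta_t}$ times a coordinatewise nonincreasing function of $\xi$. Multiply over finitely many steps, sum over the choices of unobserved jumps, pass to the limit, and average over the relative sizes. The probability of the selection steps given $\xi$ is then $\Phi(\xi)\prod_k\xi_k^{e_k}$, with $\Phi$ coordinatewise nonincreasing.

Under a product measure, an increasing and a decreasing function have nonpositive covariance (Harris (1960)). So the conditioned vector $\xi$ is stochastically smaller than a vector $\xi''$ of independent gamma variables with shapes $c_k+e_k$. By Strassen (1965), they can be coupled so that $\xi\le\xi''$.

The selection probabilities are unchanged by a common rescaling of $\xi$. Hence $\sum_k\xi_k$ still has mean $\sum_kc_k$, and $\mathrm E\sum_k(\xi_k''-\xi_k)=|\beta|$. Split off from $\xi_k''$ a gamma summand $\xi_k'$ with shape $m_k$. Then
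$$
\mathrm E\sum_k|\xi_k-\xi_k'|\le\alpha_j+r+2|\beta| .
$$
Whatever the conditioning information, the normalized $\xi_k'$ form a Bayesian bootstrap of sample $j$. Since $\mathbb P\{\sum_k\xi_k'<n_j/2\}\le4/n_j$, normalizing proves (iii). $\square$
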